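\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Cooperative Online Learning:\\ Counting the Cold Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Agents on a graph with independence number $\alpha$ are called at random to make predictions, and show the resulting losses to their neighbors. Cesa-Bianchi, Cesari and Monteleoni proved that if every agent runs Online Mirror Descent, the expected regret of the network over $T$ rounds is $O(\sqrt{\alpha T})$. We give a simpler, self-contained proof. The only fact it needs about the graph is that agents who must predict before receiving any feedback are pairwise nonadjacent. The same proof covers several activations per round, where it removes the assumption that agents are activated independently and replaces $1.6(\alpha+1)$ by $\alpha$. We also restore a factor of $2$ missing from one term of the original bound, and show that the corrected constant is sharp.
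\end{abstract}

\section{Introduction}

When a prediction task is spread over many servers or sensors, each of them sees only part of the data. Sharing observations with nearby machines is a cheap remedy, and one would like to know how much it helps. Cesa-Bianchi, Cesari and Monteleoni \cite{CCM} answered this question for online convex optimization. Their main theorem \cite[Theorem~2]{CCM} concerns agents that run Online Mirror Descent (OMD) with no knowledge of the network. If one random agent is active in each round, the expected network regret is $O(\sqrt{\alpha T})$, where $\alpha$ is the independence number of the communication graph.

This paper proves the theorem by a charging argument. A single learner's regret bound $C\sqrt n$ lies below each of its tangent lines $a+bn$. Think of $a$ as a fee for the learner's first round and of $b$ as a fee for every round. Under random activations the network pays, on average, at most the fees of its active agents. It therefore pays $b$ per round, and pays $a$ only at a \textsl{cold start}, a round whose active agent has never received feedback. A complete graph allows one cold start, and an edgeless graph allows one per agent. In any graph the cold starts occur on an independent set. So the expected regret is at most $a\alpha+bT$, which equals $C\sqrt{\alpha T}$ for the tangent at $n=T/\alpha$.

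Theorem~\ref{t:single} makes this precise. Simultaneous activations, which take a separate appendix in \cite{CCM}, follow by running the same argument on one randomly chosen active agent (Theorem~\ref{t:many}). Section~\ref{s:adv} also shortens the linear lower bound for adversarial activations, the other result that \cite{CCM} singles out as technically new.

The original statement needs one correction. Its leading constant is printed as $D/\eta+\eta L^2/(2\sigma)$, in the notation of Section~\ref{s:omd}, because the factor $2$ in $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ is lost in \cite[Eq.~(2)]{CCM}. The argument there actually gives $D/\eta+\eta L^2/\sigma$, and so does ours. Section~\ref{s:lower} shows that the printed constant fails for one agent and four rounds, and that the corrected constant cannot be lowered.

\section{Related Works}

The proof in \cite{CCM} is the most direct one we know in the literature. Let $q_v$ be the probability that agent $v$ is active and $Q_v$ the probability that it receives feedback. That proof applies Jensen's inequality to each agent's random number of updates, reweights the resulting bounds by $q_v/Q_v$, and applies Jensen's inequality again across agents. It concludes with the weighted Caro--Wei inequality \cite{Griggs,MS}
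\begin{equation}\label{e:cw}
\sum_{v:\,q_v>0} \frac{q_v}{Q_v}\le\alpha ,
\end{equation}
which it proves by greedily deleting neighborhoods. For simultaneous activations it adds two lemmas: an integral computation of each agent's expected share of the loss, and a case analysis that reduces to \eqref{e:cw} at the price of a factor $1/(1-e^{-1})$. Similar sums of ratios, with the same factor, appear in the extensions to semi-bandits \cite{DC} and to feedback graphs \cite{CCD}. Achddou, Cesa-Bianchi and Laforgue \cite{ACL} recover the rate $\sqrt{\alpha T}$, up to logarithms, in a different protocol where agents can also fetch their neighbors' predictions.

We borrow two ideas. From \cite{CCM} we take the observation that an agent's current prediction is independent of the current activations. The fact that vertices arriving before all their neighbors form an independent set is the first step of the random-order proof of the Caro--Wei bound, credited to Boppana; see \cite{AS,BHR}. Lykouris, Tardos and Wali \cite{LTW} use a related fact for stochastic bandits, sorting the played arms into independent layers.

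Our addition is to charge the intercept of a tangent line to each agent's first feedback. A single expectation then turns the local regret bounds into a count of cold starts, and this count is at most $\alpha$ for every realization. Inequality \eqref{e:cw}, the ratios it bounds and the two extra lemmas are no longer needed, and the tangent line replaces both uses of Jensen's inequality.

\section{Preliminaries and definitions}

We use the model of \cite{CCM}. The agents are the $N$ vertices of an undirected graph $G=(V,E)$. The set $\cn_v$ consists of $v$ and its neighbors, and $\alpha$ is the largest size of a set of pairwise nonadjacent vertices. Differentiable convex losses $\ell_1,\ell_2,\dots$ on a closed convex set $\cx\subseteq\R^d$ are fixed in advance.

In round $t$ a set $S_t\subseteq V$ is \textsl{active}. The network pays the average of $\ell_t(\bx_t(v))$ over $v\in S_t$, where $\bx_t(v)\in\cx$ is the current prediction of $v$. It pays nothing if $S_t$ is empty. The function $\ell_t$ is then shown to the agents in $U_t=\bigcup_{v\in S_t}\cn_v$. We call $v$ \textsl{cold} in round $t$ if $v\notin U_s$ for all $s<t$.

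\begin{assumption}[Oblivious network interface]\label{a:oni}
Each agent runs its own copy of one online algorithm on the losses it is shown. Thus $\bx_t(v)$, which is defined whether or not $v$ is active, is the algorithm's prediction after the subsequence $(\ell_s: s<t,\ v\in U_s)$.
\end{assumption}

The \textsl{network regret} $R_T$ is the total payment over $T$ rounds minus $\inf_{\bx\in\cx}\sum_{t\le T}\ell_t(\bx)$. For a fixed comparator $\bx\in\cx$, put
\[
r_t(v)=\ell_t\big(\bx_t(v)\big)-\ell_t(\bx),
\qquad
R_T(\bx)=\sum_{t\le T:\,S_t\ne\varnothing}\frac1{|S_t|}\sum_{v\in S_t}r_t(v).
\]
Like the proofs in \cite{CCM}, ours bound $\E[R_T(\bx)]$ uniformly in $\bx$. Since the losses are not random, $\E[R_T]\le\sup_{\bx}\E[R_T(\bx)]$ if no round is empty, and also if the losses are nonnegative.\footnote{Some such proviso is necessary when rounds can be empty: for $\ell_t\equiv-1$, $R_T$ is the number of empty rounds.}

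\section{Online Mirror Descent}\label{s:omd}

Let $g\colon\cx\to\R$ be differentiable and $\sigma$-strongly convex for a norm $\norm{\cdot}$, with $\sigma>0$. Let $D\ge\sup g-\inf g$. (The condition $D\ge\sup g$ in \cite{CCM} presumes $g\ge0$, and then implies ours.) Let $L$ bound the dual norm of all gradients of the losses. On losses $f_1,f_2,\dots$, OMD with parameter $\eta>0$ predicts
\[
\bw_n=\argmin_{\bx\in\cx}\Big\{g_n(\bx)+\sum_{k<n}\bu_k\cdot\bx\Big\},
\qquad\text{where}\quad g_n=\frac{\sqrt n}{\eta}\,g,\quad \bu_k=\nabla f_k(\bw_k).
\]
This is \cite[Algorithm~1]{CCM} written without convex conjugates. As in the analysis there, $n$ is the agent's own clock, which advances only when it receives feedback. The following single-agent bound and its proof are standard (see, e.g., \cite{OCC}). We include the proof so that nothing has to be imported.

\begin{lemma}\label{l:omd}
For all $n\ge1$ and $\bx\in\cx$,
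\[
\sum_{k=1}^n\big(f_k(\bw_k)-f_k(\bx)\big)\le C\sqrt n,
\qquad\text{where}\quad C=\frac D\eta+\frac{\eta L^2}{\sigma}.
\]
\end{lemma}

\begin{proof}
Adding a constant to $g$ changes no prediction, so assume $0\le g\le D$. Let $\Phi_n(\bx)=g_n(\bx)+\sum_{k\le n}\bu_k\cdot(\bx-\bw_k)$, so that $\Phi_0=0$. The function $\Phi_n(\bx)-\bu_n\cdot(\bx-\bw_n)$ is at least $\Phi_{n-1}(\bx)$, is $(\sigma\sqrt n/\eta)$-strongly convex, and is minimized at $\bw_n$. Hence
\[
\Phi_n(\bx)\ge\Phi_{n-1}(\bw_n)+\frac{\sigma\sqrt n}{2\eta}\norm{\bx-\bw_n}^2-L\norm{\bx-\bw_n}
\ge\inf\Phi_{n-1}-\frac{\eta L^2}{2\sigma\sqrt n}.
\]
Summing gives $\Phi_n\ge-\eta L^2\sqrt n/\sigma$. By convexity, the regret is at most $\sum_{k\le n}\bu_k\cdot(\bw_k-\bx)=g_n(\bx)-\Phi_n(\bx)\le C\sqrt n$.
\end{proof}

\section{Stochastic Activations}

We first prove the main theorem \cite[Theorem~2]{CCM}, in which one agent is active per round.

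\begin{theorem}\label{t:single}
Let $S_t=\{v_t\}$, where $v_1,v_2,\dots$ are i.i.d.\ with an arbitrary distribution $q$ on $V$. If the agents run OMD under Assumption~\ref{a:oni}, then
\[
\E[R_T]\le\left(\frac D\eta+\frac{\eta L^2}{\sigma}\right)\sqrt{\alpha T}.
\]
For $\eta=\sqrt{\sigma D}/L$ the right-hand side is $2L\sqrt{D\alpha T/\sigma}$.
\end{theorem}

\begin{proof}
Fix $\bx\in\cx$. Let $a=\frac C2\sqrt{T/\alpha}$ and $b=\frac C2\sqrt{\alpha/T}$, so that $C\sqrt n=2\sqrt{abn}\le a+bn$. Define
\[
z_t(v)=r_t(v)-a\,\I\{v\text{ is cold in round }t\}-b .
\]
For every agent $v$ and every realization,
\[
\sum_{t=1}^T z_t(v)\,\I\{v\in U_t\}\le0 .
\]
Indeed, the sum is zero if $v$ receives no feedback. If $v$ receives feedback in $n\ge1$ rounds, it is cold in exactly the first of them, and by Lemma~\ref{l:omd} the sum is at most $C\sqrt n-a-bn$.

Since $z_t(v)$ depends only on the rounds before $t$, taking expectations gives $\Pr(v\in U_1)\sum_t\E[z_t(v)]\le0$. So $\sum_t\E[z_t(v)]\le0$ whenever $q_v>0$. By the same independence,
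\[
\E\left[\sum_{t=1}^T z_t(v_t)\right]=\sum_{v\in V}q_v\sum_{t=1}^T\E[z_t(v)]\le0 .
\]
Writing $K$ for the number of rounds $t\le T$ in which $v_t$ is cold, this says that
\begin{equation}\label{e:fees}
\E[R_T(\bx)]\le a\,\E[K]+bT .
\end{equation}
If $v_t$ is cold in round $t$, then $v_t\notin\cn_{v_s}$ for all $s<t$. The agents active in these $K$ rounds are therefore distinct and pairwise nonadjacent. Thus $K\le\alpha$, and $\E[R_T(\bx)]\le a\alpha+bT=C\sqrt{\alpha T}$.
\end{proof}

We turn to simultaneous activations. Let $p_v=\E\big[\I\{v\in S_1\}/|S_1|\big]$, with $0/0=0$, and let
\[
Q_v=\Pr(v\in U_1),\qquad Q=\sum_{v:\,p_v>0}\frac{p_v}{Q_v}.
\]
For independently activated agents, \cite[Theorems~3 and~7]{CCM} bound the regret in terms of this $Q$ and show that $Q\le1.6(\alpha+1)$. The next theorem contains both results, with the constant corrected as before.

\begin{theorem}\label{t:many}
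Let $S_1,S_2,\dots$ be i.i.d.\ with an arbitrary distribution on the subsets of $V$. If the agents run OMD under Assumption~\ref{a:oni}, then $Q\le\alpha$ and, for every $\bx\in\cx$,
\[
\E[R_T(\bx)]\le C\sqrt{QT}\le C\sqrt{\alpha T}.
\]
\end{theorem}

\begin{proof}
For the analysis only, draw $v_t$ uniformly from $S_t$, using fresh randomness in each round. If $S_t$ is empty, draw nothing and omit round $t$ from sums and counts involving $v_t$. Then $\Pr(v_t=v)=p_v$ and $\E[R_T(\bx)]=\E\big[\sum_t r_t(v_t)\big]$. About the activations, the preceding proof used only that the pairs $(S_t,v_t)$ are i.i.d.\ and that $v_t\in S_t$. So again $K\le\alpha$, and \eqref{e:fees} holds for all $a,b\ge0$ with $2\sqrt{ab}=C$. This already gives the bound $C\sqrt{\alpha T}$.

For the refinement, note that $\E[K]=\sum_v p_v\sum_{t\le T}(1-Q_v)^{t-1}$ increases to $Q$ as $T\to\infty$. Hence $\E[K]\le Q\le\alpha$, and we may choose $a$ and $b$ with $Q$ in place of $\alpha$. (If $Q=0$, no agent is ever active and $R_T(\bx)=0$.)
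\end{proof}

OMD entered these proofs only through the bound $a+bn$. Take any deterministic algorithm whose regret on $n$ losses is at most $h(n)$, where $h\colon[0,\infty)\to[0,\infty)$ is concave and nondecreasing. A supporting line of $h$ at $T/\alpha$ has $a,b\ge0$, so \eqref{e:fees} gives $\E[R_T(\bx)]\le\alpha\,h(T/\alpha)$.

\section{Lower Bound for the Leading Constant}\label{s:lower}

The optimality of the order $\sqrt{\alpha T}$ is the subject of \cite[Theorem~4]{CCM}. Here we justify our change to the constant. Take a single agent that is always active, with $\cx=[-1,1]$, $g(x)=x^2/2$ and losses $\ell_t(x)=y_tx$ for $y_t\in\{-1,1\}$. Then $\alpha=\sigma=L=1$, $D=1/2$ and $C=\eta+1/(2\eta)$.

\begin{theorem}\label{t:sharp}
In this setting the following hold.
\begin{enumerate}
\item For $\eta=1$, which is the tuning recommended in \cite{CCM}, some loss sequence has $R_4>\big(\frac D\eta+\frac{\eta L^2}{2\sigma}\big)\sqrt4=2$.
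\item For every $\eta>0$ there are loss sequences of lengths $T\to\infty$ with $R_T\ge(C-o(1))\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{proof}
In round $t$, OMD predicts $-\eta(y_1+\dots+y_{t-1})/\sqrt t$, clipped to $[-1,1]$.

For the first claim take $y=(1,-1,1,1)$. The predictions are $0,-1/\sqrt2,0,-1/2$, and the best comparator has total loss $-2$. So $R_4=3/2+1/\sqrt2>2$.

For the second, repeat the pair $(1,-1)$ $k$ times and append $m=\lfloor\sqrt{2k}/\eta\rfloor$ ones, so that $T=2k+m$. In the $j$th pair the agent loses $\min\{1,\eta/\sqrt{2j}\}$. In round $2k+1+i$, for $0\le i<m$, it loses at least $-\eta i/\sqrt{2k}\ge-i/m$. The comparator $-1$ has total loss $-m$. Therefore, as $k\to\infty$,
\[
R_T\ge\sum_{j=1}^k\min\Big\{1,\frac{\eta}{\sqrt{2j}}\Big\}+\frac m2=\Big(\eta+\frac1{2\eta}-o(1)\Big)\sqrt T .\qedhere
\]
\end{proof}

\section{Adversarial Activations}\label{s:adv}

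The proof of Theorem~\ref{t:single} needs $z_t(v)$ to be independent of $v_t$. An adversary who coordinates losses with activations destroys this property, and can force linear regret \cite[Theorem~5]{CCM}. We keep the idea of that proof, which is to hide the better of two actions from the leaves of a star. Activating the agents uniformly removes the need for a tuning parameter and for a third loss vector.

\begin{theorem}\label{t:adv}
Let $G$ be the star on $N\ge4$ vertices and $\cx$ the probability simplex in $\R^2$. For every algorithm run under Assumption~\ref{a:oni} and every $T$, some sequence of linear losses and single activations gives
\[
R_T\ge\frac{N-3}{2N}\,T\ge\frac T8 .
\]
For a randomized algorithm, the bound holds in expectation over its own randomness.
\end{theorem}

\begin{proof}
Draw $J\in\{1,2\}$ and $v_1,\dots,v_T\in V$ uniformly and independently. Let $\ell_t(\bx)=x_J$ if $v_t$ is the center, and $\ell_t(\bx)=x_{3-J}$ if $v_t$ is a leaf. Given either value of $J$, and independently in each round, a fixed leaf is shown the loss $x_1$ with probability $1/N$, the loss $x_2$ with probability $1/N$, and otherwise nothing. Its prediction in round $t$ is therefore independent of $(J,v_t)$, so its expected loss when active is $1/2$. Thus the network pays at least $(N-1)/(2N)$ per round in expectation, while the comparator that puts all its mass on $J$ pays $1/N$. Some realization does at least as badly as this average.
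\end{proof}

\section{Conclusions}

The independence number enters the network regret as the largest possible number of cold starts. Counting them gives one short proof for single and simultaneous activations, and for any deterministic learner with a concave regret bound. Agents may be correlated arbitrarily within a round, provided the rounds are i.i.d.\ and the losses are chosen without seeing the activations. Theorem~\ref{t:adv} shows that this last condition cannot be dropped.

\end{document}
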